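\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Stat}{\mathcal{S}}
\newcommand{\half}{\tfrac12}

\title{Identifying a dynamical system from its unordered finite-time moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observable of a flow assigns to each state the distribution of its values over a time window. We ask what remains of the dynamics if one keeps only the first few moments of these distributions and discards the order of the windows. For a smooth flow in dimension $d$, under a mild condition on closed orbits, we show that only the direction of time is lost. If the scalar observable is typical, the set of vectors formed by its first $d+2$ window moments determines the flow and the observable, up to conjugacy and time reversal. More precisely, a continuous signal at least three windows long, whose moments move within this set without pausing, is an output of the system read forwards or backwards. The number $d+2$ is optimal: on a closed manifold of dimension $d\ge2$, the first $d+1$ moments admit false signals of every finite length. We also show that the distribution of the $d+2$ moments identifies the system among all ergodic stationary processes with continuous paths. For an irrational flow on the 2-torus, the mean, variance, skewness and kurtosis suffice.
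\end{abstract}

\section{Introduction}

A common way to summarize a time series is to slide a window along it and record the distribution of the values in each window. Talmon and Coifman \cite{TC} used such local histograms for manifold learning. Das, Giannakis and Sz\'ekely \cite{DGS} developed the idea for a deterministic flow $\Psi_t$ with an observable $f$. They associate to a state $x$ the distribution $p_x$ of $f(\Psi_tx)$ over a window of length $\Delta t$, and study the collection $\Stat$ of these measures, weighted by the push-forward $\nu$ of an invariant measure. They construct a kernel operator from the pair $(\Stat,\nu)$ and expand the moments of $p_x$ in its eigenfunctions.

The passage from the flow to $(\Stat,\nu)$ discards time twice. Each $p_x$ ignores the order of the values within its window, and the pair $(\Stat,\nu)$ ignores the order of the windows. Nevertheless, the experiments in \cite{DGS} distinguish two flows on the torus that a kernel on the original data space does not. The authors also list the loss of dynamical information within the windows as a limitation of the method. This raises a question which, to our knowledge, has not been considered: \emph{which properties of the flow does the unordered collection $\Stat$ determine?}

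Reversing time leaves $\Stat$ and $\nu$ unchanged. We prove that for a typical observable nothing else is lost, and that finitely many moments already carry all the information. This is not an embedding problem in the sense of Takens \cite{Takens,SYC}. An embedding gives a copy of the state space, but it does not say how the points of that copy move. We recover the motion from the copy alone, and we do not require the moments to separate all states.

The mechanism is geometric. As a window slides, one value $b$ enters and one value $a$ leaves, so the vector of moments has velocity
\[
(b-a,\ b^2-a^2,\ \dots,\ b^N-a^N)/\Delta t .
\]
Thus, whatever the system, velocities are chords of the moment curve. The chords form a two-parameter family, and a $d$-dimensional tangent space in $\R^N$ contains few of them. Moreover, the value that enters now must leave one window later. We show that these two constraints determine the motion when $N\ge d+2$.

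\section{Contributions and outline of the paper}

Section~\ref{sec:signals} gives the standing assumption and the main results. Theorem~\ref{thm:set} describes the signals whose moments move within the moment set of the system. Theorem~\ref{thm:law} identifies the system from the distribution of its moments, and Corollary~\ref{cor} restates both results in terms of conjugacy. The competing model may be stochastic or infinite-dimensional, and its output need only be continuous.

Section~\ref{sec:geometry} concerns the geometry of the moment set. Theorem~\ref{thm:tangent} shows that with $d+3$ moments the vector field can be read from a single tangent space. Theorem~\ref{thm:sharp} shows that Theorem~\ref{thm:set} fails with $d+1$ moments. That section ends with a comparison with earlier work. All proofs are in Sect.~\ref{sec:proofs}. Examples follow in Sect.~\ref{sec:examples}, and open questions in Sect.~\ref{sec:conclusion}. Table~\ref{tab} lists the notation.

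\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline\hline
$\hat X$, $X$ & manifold of dimension $d$, and a compact invariant subset\\ \hline
$\Psi_t$, $V$ & the flow and its vector field\\ \hline
$\gamma$ & the moment curve $y\mapsto(y,y^2,\dots,y^N)$\\ \hline
$E(x)$ & the first $N$ moments of $p_x$\\ \hline
$\Stat_N$, $\nu_N$ & the moment set $E(X)$ and the moment distribution $E_*\mu$\\ \hline
$u$, $z$ & a signal and the path of its window moments\\ \hline
$u_{x,\sigma}$ & the output $t\mapsto f(\Psi_{\sigma t}x)$, where $\sigma=\pm1$\\ \hline
\end{tabular}
\caption{Main notation.}\label{tab}
\end{table}

\section{Signals with prescribed finite-time moments}\label{sec:signals}

A \emph{closed orbit} is an equilibrium or a periodic orbit. Points on no closed orbit are \emph{aperiodic}.

\begin{assumption}\label{A}
$\Psi_t$ is a $C^\infty$ flow, with vector field $V$, on a manifold $\hat X$ of dimension $d\ge1$. The set $X\subset\hat X$ is compact and invariant, and contains at most countably many closed orbits. The only points of $X$ fixed by $\Psi_{2\Delta t}$ are equilibria.
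\end{assumption}

When the closed orbits are countable, the last condition excludes only countably many window lengths. We rescale time so that $\Delta t=1$. We also center the windows, which changes neither $\Stat$ nor $\nu$.

\paragraph{Typical observables.} Give $C^\infty(\hat X)$ its usual Fr\'echet topology. Call a closed subset \emph{thin} if it meets every translate of some fixed finite-dimensional subspace in a Lebesgue null set. A property holds for \emph{typical} $f$ if it holds outside a countable union of thin sets. It then holds on a set which is both residual and prevalent in the sense of \cite{HSY}.

\subsection{Moments and signals}

Let $f\in C^\infty(\hat X)$ and $\gamma(y)=(y,\dots,y^N)$. The first $N$ moments of $p_x$ form the vector
\[
E(x)=\int_{-1/2}^{1/2}\gamma\bigl(f(\Psi_rx)\bigr)\,dr .
\]
The \emph{moment set} is $\Stat_N=E(X)$. Given an invariant probability measure $\mu$ on $X$, the \emph{moment distribution} is $\nu_N=E_*\mu$. They are determined by $\Stat$ and $\nu$, respectively.

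A \emph{signal} is a continuous real function $u$ on $I+[-\half,\half]$, where $I$ is a compact interval or $\R$. Its \emph{length} is $|I|+1$. Its \emph{moment path} is the $C^1$ curve $z:I\to\R^N$ given by
\begin{equation}\label{eq:z}
z(t)=\int_{t-1/2}^{t+1/2}\gamma(u(r))\,dr,\qquad
\dot z(t)=\gamma\bigl(u(t+\half)\bigr)-\gamma\bigl(u(t-\half)\bigr).
\end{equation}
The signal is \emph{$N$-admissible} if $z(I)\subset\Stat_N$. It \emph{pauses} if $z$ is constant on some open interval, that is, if $u(t+\half)=u(t-\half)$ on such an interval. It is \emph{genuine} if it is a restriction of
\[
u_{x,\sigma}(t)=f(\Psi_{\sigma t}x)
\]
for some $x\in X$ and $\sigma=\pm1$. The moment path of $u_{x,\sigma}$ is $E(\Psi_{\sigma t}x)$, so genuine signals are admissible.

\subsection{Identification from the moment set}

\begin{theorem}\label{thm:set}
Let Assumption~\ref{A} hold and $N\ge d+2$. For typical $f$, every $N$-admissible signal of length at least $3$ that does not pause is genuine, for a unique pair $(x,\sigma)$.
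\end{theorem}

\paragraph{Remark.} Pauses have to be excluded, even if all moments are known. Suppose that $f(\Psi_{-1/2}x)=f(\Psi_{1/2}x)$. One can then insert into $u_{x,1}$ a second copy of its piece over $[-\half,\half]$. The result is continuous, and all its window distributions lie in $\Stat$. On the other hand, for typical $f$ the output of a nonstationary orbit in $X$ never pauses (Lemma~\ref{lem:typical}). Theorem~\ref{thm:set} therefore characterizes these outputs and their reversals in terms of $\Stat_N$ alone.

\subsection{Identification from the moment distribution}

When $\nu_N$ is known, no hypothesis on pauses is needed.

\begin{theorem}\label{thm:law}
Let Assumption~\ref{A} hold and $N\ge d+2$. The following holds for typical $f$. Let $\mu$ be any ergodic probability measure on $X$ other than a point mass. Let $(U_t)_{t\in\R}$ be any ergodic stationary real process with continuous paths such that
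\[
\int_{-1/2}^{1/2}(U_t,U_t^2,\dots,U_t^N)\,dt
\]
has distribution $\nu_N$. Then, for one of the signs $\sigma=\pm1$, the process $U$ has the law of $(f(\Psi_{\sigma t}x))_{t\in\R}$ with $x$ distributed according to $\mu$.
\end{theorem}

\paragraph{Remark.} Ergodicity of $U$ is needed. Choose $x$ according to $\mu$ and run through its window forwards and then backwards, at double speed. Repeat this with period $1$ and a uniformly random phase. The result is a stationary process with continuous paths and moment distribution $\nu_N$.

\begin{corollary}\label{cor}
Let Assumption~\ref{A} hold, $N\ge d+2$, and $f$ be typical. Let $\Psi'_t$ be any continuous flow on a compact metric space $X'$, with a continuous observable $f'$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\Stat_N'=\Stat_N$, and $X'$ has a dense orbit whose output does not pause.
\item[(b)] $\nu_N'=\nu_N$ for ergodic measures $\mu'$ and $\mu$ of full support, and $X$ is not a point.
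\end{enumerate}
Then there are a sign $\sigma$ and a continuous surjection $\pi:X'\to X$ such that
\[
\pi\circ\Psi'_t=\Psi_{\sigma t}\circ\pi,\qquad f'=f\circ\pi .
\]
In case (b), also $\pi_*\mu'=\mu$. If distinct points of $X'$ have distinct outputs, then $\pi$ is a homeomorphism.
\end{corollary}

\section{Geometry of the moment set}\label{sec:geometry}

\subsection{Chords in the tangent spaces}

Write $VE$ for the derivative of $E$ along the flow, so that
\begin{equation}\label{eq:VE}
VE(x)=\gamma\bigl(f(\Psi_{1/2}x)\bigr)-\gamma\bigl(f(\Psi_{-1/2}x)\bigr).
\end{equation}
With one more moment than in Theorem~\ref{thm:set}, this vector can be recognized locally.

\begin{theorem}\label{thm:tangent}
Let Assumption~\ref{A} hold, $d\ge2$ and $N\ge d+3$. For typical $f$ and Lebesgue almost every $x\in X$, the map $dE_x$ is injective, and the only nonzero vectors of the form $\gamma(b)-\gamma(a)$ in its range are $\pm VE(x)$.
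\end{theorem}

\paragraph{Remark.} The tangent space thus gives the speed of the motion as well as its line of direction. By Lemma~\ref{lem:chord}, it also gives the values of $f$ at the two ends of the window.

\subsection{The number of moments}

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{A} hold and $d\ge2$, and suppose that $X$ has nonempty interior. For typical $f$, there are $C^\infty$ signals of arbitrarily large finite length which are $(d+1)$-admissible, do not pause, and are not genuine.
\end{theorem}

\paragraph{The role of the dimension.} A count explains the threshold. Two adjacent windows have three endpoint values and correspond to two states. As they slide, these are $2d+3$ unknown functions of time, subject to $2N$ equations. The system is overdetermined exactly when $N\ge d+2$. The count is not a proof, because a competing signal need not be differentiable, and $E$ need not be injective or an immersion. Much of Sect.~\ref{sec:proofs} deals with these two difficulties.

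\paragraph{Strengths and limitations.} The exceptional set of observables depends on neither the competing model nor the invariant measure, and no mixing or hyperbolicity is assumed. However, we need $C^\infty$ data where \cite{DGS} assumes $C^1$, and our count involves the dimension of $\hat X$ rather than that of $X$. The results concern exact moments in continuous time and give no error bounds.

\paragraph{Comparison with previous works.} The closest identification theorem we know is that of Botvinick-Greenhouse, Martin and Yang \cite{BMY}. Given two smooth discrete-time systems, they show for almost every observable that equality of the invariant measures in $m+1$ delay coordinates implies conjugacy on the supports. Here $m$ exceeds twice the box dimension of both supports. Their proof uses the order of the coordinates: each delay vector contains a state and its successor. A moment vector contains no such pair. Wieck-Sosa and Shalizi \cite{WS} identify a member of a given $p$-parameter family from $2p+1$ averaged features of ordered blocks, and Zeng et al.\ \cite{Zeng} fit parametric models numerically to samples without time labels. We assume no family of models.

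The symbolic counterpart of admissibility is membership in the abelian closure of a word, where letter counts in windows of \emph{all} lengths are prescribed. Rigidity is rare there. For an aperiodic uniformly recurrent binary word that is not Sturmian, the abelian closure contains infinitely many minimal subshifts \cite{PW}. The related problem of recovering a finite string, up to reversal, from the compositions of all its substrings is studied in \cite{Acharya}.

Several of our tools are classical. Perturbation of the observable goes back to Takens \cite{Takens} and Aeyels \cite{Aeyels}. Counting jets in an overdetermined system with unknown functions is the method of Gauthier and Kupka \cite{GK} and of Busvelle and Gauthier \cite{BG}. Lemma~\ref{lem:X1} is analogous to the almost sure injectivity of delay maps \cite{BGS}. The proof of Theorem~\ref{thm:sharp} uses the rank test of Silverman and Meadows \cite{SM} and the Pad\'e polynomials of the exponential function.

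\section{Proofs of theorems}\label{sec:proofs}

Except in Sect.~\ref{sec:sharp}, we assume $N\ge d+2\ge3$. Submanifolds are embedded but need not be closed. A smooth function is \emph{flat} at a point if its Taylor series there is zero. We use two elementary facts, the first of which is familiar from the proof of Sard's theorem.
\begin{itemize}
\item[(F1)] The zeros of a smooth function $\phi$ at which it is not flat lie on countably many hypersurfaces. In a chart, take the sets $\{\partial^\alpha\phi=0,\ d\partial^\alpha\phi\ne0\}$.
\item[(F2)] A set $A\subset\R$ has at most countably many isolated points. At its other points, two differentiable curves that agree on $A$ have equal derivatives, and a differentiable curve that maps $A$ into a submanifold is tangent to it.
\end{itemize}

\subsection{Chords and typical observables}

\begin{lemma}\label{lem:chord}
If $a\ne b$ and $\gamma(b)-\gamma(a)=\lambda(\gamma(b')-\gamma(a'))$, then $(\lambda,a',b')$ equals $(1,a,b)$ or $(-1,b,a)$.
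\end{lemma}

\begin{proof}
Dividing the second and third coordinates by the first gives $a+b=a'+b'$ and $a^2+ab+b^2=a'^2+a'b'+b'^2$. Hence $ab=a'b'$, and $\{a,b\}=\{a',b'\}$.
\end{proof}

In particular, two signals whose moment paths have the same nonzero derivative at $t$ agree at $t\pm\half$.

The next lemma is the usual parametric transversality argument. Let $Q$ be a manifold, and let $\Phi:C^\infty(\hat X)\times Q\to\R^n$ be smooth when $f$ is restricted to any finite-dimensional affine subspace. Assume that $\Phi$, $\partial_q\Phi$ and each directional derivative $\partial_f\Phi\,h$ are continuous in $(f,q)$. All maps $\Phi$ used below have these properties.

\begin{lemma}\label{lem:trans}
For typical $f$, the map $\partial_q\Phi$ is onto at every zero of $\Phi(f,\cdot)$ where $\partial_f\Phi$ is onto. In particular, there is no such zero if $\dim Q<n$.
\end{lemma}

\begin{proof}
Cover the open set where $\partial_f\Phi$ is onto by countably many products $\mathcal U\times K$, with $\mathcal U$ closed and $K$ compact, on each of which $\partial_f\Phi$ is already onto on a fixed finite-dimensional subspace $H$. Let $C$ be the set of $f\in\mathcal U$ having a zero in $K$ at which $\partial_q\Phi$ is not onto. This set is closed. For fixed $f_0$, the pairs $(h,q)\in H\times Q$ with $\Phi(f_0+h,q)=0$ and $\partial_f\Phi|_H$ onto form a manifold. If $f_0+h\in C$, then $h$ is a critical value of the projection of this manifold to $H$. By Sard's theorem, $C$ is thin.
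\end{proof}

Call a smooth curve germ $x(s)$ \emph{transversal} if $x(0)$ is aperiodic and $\dot x(0)\notin\R V$. The symbol $\equiv$ denotes equality of Taylor series at $s=0$.

\begin{lemma}\label{lem:typical}
A typical $f$ has the following properties, for all signs $\sigma,\sigma'$.
\begin{itemize}
\item[(P1)] If $x,y\in\hat X$, $V(x)\ne0$, and $u_{x,\sigma}-u_{y,\sigma'}$ is flat at some time, then $(x,\sigma)=(y,\sigma')$.
\item[(P2)] If $x,y\in X$, $E(x)=E(y)$ and $E(\Psi_\sigma x)=E(\Psi_{\sigma'}y)$, then $x=y$. Moreover, $\sigma=\sigma'$ unless $x$ is an equilibrium.
\item[(P3)] There are no transversal germs $x,y$ with $x(0)\ne y(0)$ and smooth scalar germs $a,b,c$ such that
\[
(E\circ x)'\equiv\gamma(b)-\gamma(a),\qquad (E\circ y)'\equiv\gamma(c)-\gamma(b).
\]
\item[(P4)] There are no transversal germ $x$, point $y_0\in\hat X$ and smooth scalar germ $a$ such that
\[
(E\circ x)'\equiv\gamma(u_{y_0,\sigma})-\gamma(a).
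\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{(P1).} We may assume that the time is $0$. For $x\ne y$, apply Lemma~\ref{lem:trans} to the $2d+1$ functionals $(\sigma V)^jf(x)-(\sigma'V)^jf(y)$, $0\le j\le 2d$. For $x=y$ and $\sigma\ne\sigma'$, apply it to the $d+1$ functionals $V^{2j+1}f(x)$, $0\le j\le d$. In each case the functionals are linearly independent, since $V(x)\ne0$.

From now on $f$ satisfies (P1). Comparing $u_{x,1}$ with $u_{x,-1}$ shows that, along a nonstationary orbit, $f$ takes each value only at isolated times. Put
\[
g=f\circ\Psi_{1/2}-f\circ\Psi_{-1/2}.
\]
By (P1) and Assumption~\ref{A}, the zeros of $g$ along a nonstationary orbit in $X$ have finite order, and so they too are isolated. By \eqref{eq:VE}, $VE$ and $g$ have the same zeros.

\emph{(P2).} Let $m_x$ be the image of Lebesgue measure on $[-\half,\half]$ under $r\mapsto\Psi_rx$. The $f$-derivative of $E(x)-E(y)$ is
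\[
h\mapsto\int\gamma'(f)\,h\,d(m_x-m_y).
\]
If it is not onto, then $P(f)(m_x-m_y)=0$ for some nonzero polynomial $P$. The function $P(f)$ has finitely many zeros on each nonstationary window.

Let $x\ne y$ lie on one orbit in $X$. Then $m_x\ne m_y$. This is clear for an aperiodic orbit. On a periodic orbit, the window makes some number of full turns and covers once more a proper arc starting at $\Psi_{-1/2}x$, because $\Psi_1x\ne x$. Hence the derivative is onto. The pairs $(x,\Psi_sx)$ depend on $d+1<N$ parameters, so for typical $f$ the map $E$ is injective on each orbit in $X$. This proves (P2) for points on one orbit, since $\Psi_1x=\Psi_{-1}x$ only at equilibria.

Now let the orbits differ. If one point, say $x$, is aperiodic, then $m_x$ and $m_{\Psi_\sigma x}$ are singular with respect to each other and to both measures on the orbit of $y$. The $2N$ equations in (P2) therefore have surjective $f$-derivative, and $2N>2d$. There remain countably many pairs of closed orbits. If one of the two is not an equilibrium, then $E(x)-E(y)$ has surjective $f$-derivative and depends on at most $2<N$ parameters. For two equilibria, typically $f(x)\ne f(y)$.

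\emph{(P3) and (P4).} We first prove the following.
\begin{itemize}
\item[$(*)$] Let $x$ be a transversal germ, and let $C$ be a closed set not containing the window $\{\Psi_rx(0):|r|\le\half\}$. For every $k$, the $f$-derivative of the $k$-jet of $E\circ x$ at $0$ is onto, even when restricted to directions $h$ supported outside $C$.
\end{itemize}
Choose an open interval $J\subset(-\half,\half)$ with $\Psi_rx(0)\notin C$ for $r\in\bar J$. For small $\delta$, the map $(r,s)\mapsto\Psi_rx(s)$ embeds $(-1,1)\times(-\delta,\delta)$. So for any $\phi\in C_c^\infty(J)$ and $j\le k$ there is an $h$, supported outside $C$, which equals $s^j\phi(r)$ on this surface for small $s$. The resulting variation of $E(x(s))$ is
\[
s^j\int_J\gamma'\bigl(f(\Psi_rx(0))\bigr)\phi(r)\,dr+O(s^{j+1}).
\]
The integral can be any vector in $\R^N$, because $f$ takes infinitely many values on this arc. The system is triangular in $j$, and $(*)$ follows.

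Take $k=2d+1$ and keep only the Taylor coefficients of orders $0,\dots,k-1$. In (P3) this gives $2Nk$ equations in the $k$-jets of $x,y$ and the $(k-1)$-jets of $a,b,c$. The number of parameters is
\[
2d(k+1)+3k<(2d+4)k\le 2Nk .
\]
Neither of the windows of $x(0)$ and $y(0)$ contains the other. Applying $(*)$ to each, with $C$ the other window, shows that the $f$-derivative is onto. In (P4) there are $Nk$ equations and $d(k+1)+k+d<Nk$ parameters, and we use $(*)$ with $C=\{y_0\}$. Lemma~\ref{lem:trans} applies in both cases.
\end{proof}

Until the end of Sect.~\ref{sec:law}, we fix $f$ satisfying (P1)--(P4).

\subsection{Velocities of admissible signals}

Although $E$ may have singularities and self-intersections, it has countably many smooth inverse branches that cover $X$.

\begin{lemma}\label{lem:branches}
There are countably many compact sets $K_i$ with union $X$, and smooth maps $R_i$ from a neighborhood of $E(K_i)$ in $\R^N$ into a chart of $\hat X$, such that $R_i\circ E$ is the identity on $K_i$.
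\end{lemma}

\begin{proof}
An immersion has smooth local left inverses. It therefore suffices to cover $X$ by countably many submanifolds on which $E$ is an immersion. For a closed orbit, use the finitely many zeros of $g$ on it and their complement in the orbit.

Call a submanifold $W$ \emph{good} if it has no point at which $V$ is nonzero, $V$ is tangent to $W$, and $VE=0$. Submanifolds of good submanifolds are good. The open set $\{g\ne0\}$ and the hypersurfaces $\{V^jg=0,\ V^{j+1}g\ne0\}$, $j\ge0$, are good, and they cover the aperiodic points of $X$.

We show by induction on $\dim W$ that the aperiodic points of a good $W$ can be covered as required. Dimension zero is trivial. We may assume that $W$ has a single chart. Let $M$ be the Jacobian matrix of $E|_W$. The points where $M$ is injective form an open subset of $W$. By (F1), the points where some minor of $M$ has a non-flat zero lie on countably many hypersurfaces of $W$, to which the induction hypothesis applies.

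Suppose that an aperiodic point $x_0$ remains. Then $M(x_0)$ has rank $\rho<\dim W$, and all minors of order $\rho+1$ are flat at $x_0$. Choose a $\rho\times\rho$ block invertible at $x_0$ and one further column. Near $x_0$, let $\xi$ be the vector field which is supported on these $\rho+1$ columns, has entry $1$ in the further column, and is annihilated by the $\rho$ chosen rows. By Cramer's rule, every other entry of $M\xi$ is, up to sign, a minor of order $\rho+1$ divided by the determinant of the block. So $M\xi$ is flat at $x_0$. Since $W$ is good, $\xi(x_0)\notin\R V$. The integral curve $x(s)$ of $\xi$ through $x_0$ is thus transversal, and $(E\circ x)'\equiv0$. This contradicts (P4) with $a=u_{y_0,\sigma}$.
\end{proof}

Properties (P3) and (P4) concern smooth germs, whereas signals are only continuous. The next lemma bridges this gap. We use the following standard consequence of semialgebraic choice and smooth stratification \cite[Ch.~6]{vdD}, \cite[Ch.~9]{BCR}. A coordinate projection of a semialgebraic set $Z$ is a finite union of $C^\infty$ submanifolds, over each of which $Z$ has a $C^\infty$ section.

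\begin{lemma}\label{lem:formal}
Let $\Omega\subset\R^n$ be open, $F:\Omega\to\R^m$ smooth, $Z\subset\R^m\times\R^n\times\R^l$ semialgebraic, and $P$ a polynomial map vanishing on $Z$. Let $q$ be a $C^1$ curve in $\Omega$, defined near an uncountable set $A\subset\R$. Suppose that for each $t\in A$ there is an $\alpha$ with $(F(q(t)),\dot q(t),\alpha)\in Z$. Then there are smooth germs $\tilde q,\tilde\alpha$ such that
\[
\tilde q(0)\in q(A),\qquad \bigl(F(\tilde q),\tilde q',\tilde\alpha\bigr)\big|_{s=0}\in Z,\qquad P\bigl(F(\tilde q),\tilde q',\tilde\alpha\bigr)\equiv0 .
\]
\end{lemma}

\begin{proof}
Choose a submanifold $W\subset\Omega$ of least dimension that contains $q(t)$ for uncountably many $t\in A$. Let $\Pi(w)$ be the orthogonal projection onto $T_wW$. By (F2), we may shrink $A$, keeping it uncountable, so that $q(t)\in W$ and $\Pi(q(t))\dot q(t)=\dot q(t)$ on $A$.

Apply the statement above to the projection of
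\[
\{(\phi,\Pi,v,\alpha):(\phi,v,\alpha)\in Z,\ \Pi v=v\}
\]
to the variables $(\phi,\Pi)$. One of the resulting submanifolds contains $(F,\Pi)(q(t))$ for all $t$ in an uncountable set $A'\subset A$. Extend its section smoothly to a neighborhood, compose with $(F,\Pi)$, and apply $\Pi$ to the $v$-component. On an open subset of $W$ containing $q(A')$, this gives a smooth tangent vector field $\xi$ and a smooth map $\alpha$ such that $(F,\xi,\alpha)\in Z$ on $q(A')$.

The smooth map $P(F,\xi,\alpha)$ vanishes on $q(A')$. By (F1) and the minimality of $\dim W$, it is flat at $q(t)$ for all but countably many $t\in A'$. Let $\tilde q$ be the integral curve of $\xi$ through such a point, and put $\tilde\alpha=\alpha\circ\tilde q$.
\end{proof}

For an admissible signal $u$ with moment path $z$, put
\[
A_i=\{t\in I:z(t)\in E(K_i)\},\qquad x_i=R_i\circ z .
\]
The closed sets $A_i$ cover $I$. The curve $x_i$ is $C^1$ near $A_i$. On $A_i$ it takes values in $K_i$ and satisfies $E\circ x_i=z$.

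\begin{proposition}\label{prop}
Fix $i,j$ and an integer $k\ge1$. Let $A$ be the set of $t$ such that
\[
t\in A_i,\quad t+k\in A_j,\quad \dot z(t)\ne0,\quad \dot z(t+k)\ne0,\quad u(t+\half)=u(t+k-\half).
\]
For all but countably many $t\in A$ there are signs $\sigma,\sigma'$ such that
\[
\dot x_i(t)=\sigma V(x_i(t)),\qquad \dot z(t)=\sigma\,VE(x_i(t)),\qquad \dot x_j(t+k)=\sigma'V(x_j(t+k)).
\]
\end{proposition}

Note that the last condition defining $A$ is automatic when $k=1$.

\begin{proof}
Write $x=x_i(t)$ and $y=x_j(t+k)$. Let $a,b,c$ be the values of $u$ at $t-\half$, $t+\half$, $t+k+\half$. By (F2), after removing a countable subset of $A$ we have
\begin{equation}\label{eq:two}
dE_x\,\dot x=\gamma(b)-\gamma(a)\ne0,\qquad dE_y\,\dot y=\gamma(c)-\gamma(b)\ne0 .
\end{equation}
These two chords differ, by Lemma~\ref{lem:chord}. Hence, by (F2), $z(t)=z(t+k)$ for only countably many $t\in A$, and we may assume $x\ne y$. Applying (F2) to each closed orbit in $X$, we may also assume that $x$ is aperiodic whenever $\dot x\notin\R V$, and likewise for $y$.

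If $\dot x$ or $\dot y$ lies in $\R V$, then it equals $\pm V$, by \eqref{eq:VE}, \eqref{eq:two} and Lemma~\ref{lem:chord}. It remains to show that each of the following cases occurs only countably often.

\emph{Case 1: neither $\dot x$ nor $\dot y$ lies in $\R V$.} Take $q=(x,y)$, $F(q)=(dE_x,dE_y,V(x),V(y))$ and $\alpha=(a,b,c)$. Let $Z$ be defined by the equations in \eqref{eq:two} and the conditions $\dot x\wedge V(x)\ne0$ and $\dot y\wedge V(y)\ne0$. If the case occurs uncountably often, Lemma~\ref{lem:formal} gives germs that contradict (P3).

\emph{Case 2: $\dot x\notin\R V$ and $\dot y=\sigma V(y)$, for a fixed sign $\sigma$.} By Lemma~\ref{lem:chord}, $b=f(\Psi_{-\sigma/2}y)$. Include this function of $y$ in $F$, and define $Z$ by
\[
dE_x\,\dot x=\gamma\bigl(f(\Psi_{-\sigma/2}y)\bigr)-\gamma(a),\qquad \dot y=\sigma V(y),\qquad \dot x\wedge V(x)\ne0 .
\]
If the case occurs uncountably often, Lemma~\ref{lem:formal} gives germs that satisfy both equations to infinite order, with $\tilde x$ transversal. The second equation forces $\tilde y(s)\equiv\Psi_{\sigma s}\tilde y(0)$. The first then contradicts (P4), with $y_0=\Psi_{-\sigma/2}\tilde y(0)$.

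\emph{Case 3: $\dot x=\pm V(x)$ and $\dot y\notin\R V$.} This is Case 2 for the reversed signal $u(-t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:set}}

Uniqueness follows from (P1). Given uniqueness, the case $I=\R$ follows from the case of compact intervals. So let $I=[0,L]$ with $L\ge2$, and put $I'=[0,L-1]$. Then $I=I'\cup(I'+1)$. The open set $\{\dot z\ne0\}$ is dense in $I$.

Let $G$ be the set of points of $I'$ having a neighborhood in $I'$ on which
\begin{equation}\label{eq:G}
z(t)=E(\Psi_{\sigma t}x),\qquad z(t+1)=E(\Psi_{\sigma(t+1)}x)
\end{equation}
for some fixed $x\in X$ and sign $\sigma$.

\paragraph{Step 1: $G$ is dense.} By Baire's theorem, every interval in $I'$ contains an open interval $J$ such that $J\subset A_i$ and $J+1\subset A_j$ for some $i,j$, and $\dot z\ne0$ on $J\cup(J+1)$. By Proposition~\ref{prop} and continuity, $x_i(t)=\Psi_{\sigma t}x$ on $J$ and $x_j(t)=\Psi_{\sigma't}y$ on $J+1$, for some $x,y\in X$. The signs are constant because the velocities do not vanish. By Lemma~\ref{lem:chord}, $u_{x,\sigma}=u=u_{y,\sigma'}$ on $J+\half$. Hence $(x,\sigma)=(y,\sigma')$ by (P1), and $J\subset G$.

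\paragraph{Step 2: a continuous state.} Consider the compact set of triples $(t,x,\sigma)\in I'\times X\times\{\pm1\}$ with
\begin{equation}\label{eq:lift}
z(t)=E(x),\qquad z(t+1)=E(\Psi_\sigma x),\qquad \dot z(t)=\sigma\,VE(x).
\end{equation}
Its projection to $I'$ contains $G$, and so is all of $I'$. Choose a solution $(x(t),\sigma(t))$ for each $t$. By (P2), the points $x(t)$ and $y(t)=\Psi_{\sigma(t)}x(t)$ are unique. They are continuous in $t$, since their graphs are compact. Similarly, $\sigma(t)$ is unique and locally constant where $x(t)$ is not an equilibrium. On $G$ we have $\dot x=\sigma V(x)$.

\paragraph{Step 3: $G=I'$.} Suppose that the compact set $B=I'\setminus G$ is nonempty. Apply Baire's theorem to $B$. It gives $i,j$, a point $t_0\in B$ and a compact interval $J$, which is a neighborhood of $t_0$ in $I'$, such that $x(t)\in K_i$ and $y(t)\in K_j$ on $B\cap J$. On this set $x(t)=x_i(t)$ and $y(t)=x_j(t+1)$. Taking $J$ small, we see that $x$ is Lipschitz on $B\cap J$. It is also continuous on $J$ and has bounded speed on $J\setminus B$. Hence it is Lipschitz on $J$.

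For almost every $t\in B\cap J$ we have $\dot x(t)=\dot x_i(t)$, and one of the following holds.
\begin{itemize}
\item $\dot z(t)=0$. Then $\dot x(t)=dR_i\,\dot z(t)=0$.
\item $\dot z(t+1)=0$. Then $\operatorname{dist}(y(s),y(t))=o(|s-t|)$ as $s\to t$ in $B$. For $s$ near $t$, the same map $\Psi_{-\sigma(s)}$ sends $y(s)$ to $x(s)$ and $y(t)$ to $x(t)$, because either $\sigma(s)=\sigma(t)$ or $x(t)$ is an equilibrium. So again $\dot x(t)=0$.
\item Both derivatives are nonzero. Then $\dot x(t)=\pm V(x(t))$, by Proposition~\ref{prop}.
\end{itemize}
Thus $\dot x=\lambda V(x)$ almost everywhere on $J$, with $\lambda$ measurable and $|\lambda|\le1$. It follows that $x(t)=\Psi_{\theta(t)}x(t_0)$, where $\theta(t)=\int_{t_0}^t\lambda$. This orbit is not stationary, since $u$ does not pause. So $\sigma$ is constant on $J$.

By \eqref{eq:lift}, $\lambda\,VE(x)=\dot z=\sigma\,VE(x)$ almost everywhere. Hence $\dot\theta=\sigma$ almost everywhere on the open dense set $\{\dot z\ne0\}$. On its complement, $\theta$ takes values in the set
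\[
\{r\in\theta(J):g(\Psi_rx(t_0))=0\},
\]
which is finite, so $\dot\theta=0$ almost everywhere there. Therefore $\sigma\theta$ is strictly increasing. The complement is then finite, and $\dot\theta=\sigma$ almost everywhere on $J$. This gives $t_0\in G$, a contradiction.

\paragraph{Step 4: recovering the signal.} The pair $(x,\sigma)$ in \eqref{eq:G} is unique by (P2), and locally constant on $G=I'$. So it is constant, and $z(t)=E(\Psi_{\sigma t}x)$ on $I$. By Lemma~\ref{lem:chord}, $u$ and $u_{x,\sigma}$ agree at $t\pm\half$ whenever $\dot z(t)\ne0$. These points are dense in the domain of $u$, so $u$ is genuine. \qed

\subsection{Proofs of Theorem~\ref{thm:law} and Corollary~\ref{cor}}\label{sec:law}

Let $X_1$ be the set of $x\in X$ such that no other point of $X$ has the moments $E(x)$. Its complement in $X$ is a countable union of compact sets, so $X_1$ and $E(X_1)$ are Borel sets.

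\begin{lemma}\label{lem:X1}
The set $X_1$ contains every equilibrium in $X$, and all but countably many points of every other orbit in $X$.
\end{lemma}

\begin{proof}
A point with the moments of an equilibrium has variance zero over its window. By (P1) it is an equilibrium, and by (P2) it is the same one.

Now let $y\in X$ be nonstationary, and suppose that $\Psi_ty\notin X_1$ for uncountably many $t$. Apply Proposition~\ref{prop} with $k=1$ to $u=u_{y,1}$, for which $\dot z$ has isolated zeros. We obtain $i$, $\sigma$ and an uncountable set $A$ on which
\[
x_i(t)\ne\Psi_ty,\qquad \dot x_i=\sigma V(x_i),\qquad \dot z=\sigma\,VE(x_i).
\]
Keeping only the condensation points of $A$, we may assume that it has no isolated points. By Lemma~\ref{lem:chord}, the identity
\[
(V^mf)(\Psi_{t+1/2}\,y)=\sigma^m(V^mf)(\Psi_{\sigma/2}\,x_i(t))
\]
holds on $A$ for $m=0$. By (F2), the identity for $m$ implies the identity for $m+1$. Now (P1) gives $\sigma=1$ and $x_i(t)=\Psi_ty$, a contradiction.
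\end{proof}

\paragraph{Proof of Theorem~\ref{thm:law}.} Let $\Sigma=\{x\in X:g(x)=0\}$. The measure $\mu$ gives no mass to the equilibria. By invariance and Fubini's theorem, $\mu(X_1)=1$ and $\mu(\Sigma)=0$. Hence $\nu_N$ is not a point mass, and
\begin{equation}\label{eq:null}
\nu_N(E(\Sigma))=0 .
\end{equation}

Let $z$ be the random moment path of $U$. By stationarity and continuity, $U$ is almost surely admissible. The event that $z$ is constant is invariant. If it had probability one, then $z(0)$ would be an invariant random variable and $\nu_N$ would be a point mass. So $z$ is almost surely nonconstant.

We show that $U$ does not pause. By Poincar\'e recurrence and Fubini's theorem, the following holds almost surely: for almost every $t$ with $\dot z(t)\ne0$, there is a least integer $k\ge1$ with $\dot z(t+k)\ne0$. For this $k$ we have $U_{t+1/2}=U_{t+k-1/2}$. By Proposition~\ref{prop}, the pair $(z(t),\dot z(t))$ lies in the compact set
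\[
\{(E(x),\pm VE(x)):x\in X\}
\]
for almost every $t$ in the open set $\{\dot z\ne0\}$. By continuity, this holds for every $t$ in the closure of that open set.

Suppose that $\dot z(0)=0$, and let $t$ be a point of this closure nearest to $0$. Then $\dot z(t)=0$ and $z(t)=z(0)$, so $z(0)\in E(\Sigma)$. By \eqref{eq:null}, this has probability zero. Thus, almost surely, $\dot z\ne0$ at all rational times, and $U$ does not pause.

By Theorem~\ref{thm:set}, $U=u_{x,\sigma}$ for a unique random pair $(x,\sigma)$ with $V(x)\ne0$. This pair is measurable, because a continuous injection defined on a countable union of compact sets has a Borel inverse. The sign is invariant under time shifts, so it is almost surely constant. Let $\mu'$ be the law of $x$. Then $E_*\mu'=\nu_N$, so $\mu'(X_1)=\nu_N(E(X_1))=1$. For every compact $C\subset X$ it follows that $\mu'(C)=\nu_N(E(C))=\mu(C)$. Hence $\mu'=\mu$. \qed

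\paragraph{Proof of Corollary~\ref{cor}.} By (P2), the map $x\mapsto u_{x,\sigma}$ is a homeomorphism of $X$ onto a compact, shift-invariant subset of $C(\R)$. By Theorem~\ref{thm:set} or Theorem~\ref{thm:law}, for one sign $\sigma$ this subset contains the outputs of a dense set of points of $X'$. It therefore contains the outputs of all points. Define $\pi(x')$ by
\[
f'(\Psi'_tx')=u_{\pi(x'),\sigma}(t),\qquad t\in\R .
\]
Then $\pi$ is continuous and satisfies both identities. It is injective if outputs separate points, and in case (b) it maps $\mu'$ to $\mu$. In both cases $E(\pi(X'))=\Stat_N'=\Stat_N$. So the invariant set $\pi(X')$ contains $X_1$, and it equals $X$ by Lemma~\ref{lem:X1}. \qed

\subsection{Proof of Theorem~\ref{thm:tangent}}

Apply Lemma~\ref{lem:trans} to $\Phi=dE_xv-\gamma(b)+\gamma(a)$ on $T\hat X\times\R^2$. By $(*)$, the $f$-derivative is onto when $x$ is aperiodic and $v\notin\R V$. For typical $f$, the zeros of this kind therefore lie on a submanifold of dimension $2d+2-N<d$, which is empty if this number is negative. Its projection to $\hat X$ is a null set. The union of the closed orbits in $X$ is also null, and so, by (F1), is $X\cap\{g=0\}$.

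At every other point of $X$, the equation $dE_xv=\gamma(b)-\gamma(a)$ forces $v\in\R V$, and $VE(x)\ne0$. Taking $a=b$ shows that $dE_x$ is injective. For $a\ne b$, apply Lemma~\ref{lem:chord}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

Now $N=d+1$. We assume (P1), which does not involve $N$. It suffices to fix an integer $n\ge0$ and to construct, for typical $f$, a false signal of length $n+2$.

Since $d\ge2$, there is an aperiodic point $x_*$ in the interior of $X$. Choose flow-box coordinates $q=(\tau,y_1,\dots,y_{d-1})$ along its orbit for $-2<\tau<n+3$, with $x_*=0$ and $V=\partial_\tau$. Put
\[
u_*=u_{x_*,1},\qquad \mathcal E(t,q)=E(\Psi_tq),\qquad
\Delta(t)=\det\bigl[\partial_q\mathcal E(t,0),\ \gamma'(u_*(t+\half))\bigr].
\]

\paragraph{Step 1: a control system.} For small $\epsilon>0$, we look for $u=u_*+w$ on $[-\half,n+\frac32]$. Here $w(k-\half+s)=w_k(s)$ for $0\le s\le\epsilon$ and $0\le k\le n+1$, and $w=0$ elsewhere. Consider the equations
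\begin{align}
\dot\zeta&=\gamma\bigl(u_*(s-\half)+w_0\bigr)-\gamma\bigl(u_*(s-\half)\bigr),\label{eq:c1}\\
\frac{d}{ds}\,\mathcal E(k+s,q_k(s))&=\gamma\bigl(u_*(k+s+\half)+w_{k+1}\bigr)-\gamma\bigl(u_*(k+s-\half)+w_k\bigr),\label{eq:c2}
\end{align}
for $0\le k\le n$, with $\zeta(0)=0$ and $q_k(0)=0$.

Suppose that $\Delta(k)\ne0$ for $0\le k\le n$. By the implicit function theorem, \eqref{eq:c2} expresses $(\dot q_k,w_{k+1})$ as a smooth function of $(s,q_k,w_k)$ near $0$, which vanishes when $(q_k,w_k)=0$. We obtain a smooth system
\[
\dot\xi=\Xi(s,\xi,w_0),\qquad \Xi(s,0,0)=0,
\]
with scalar control $w_0$ and state $\xi=(\zeta,q_0,\dots,q_n)\in\R^D$, where $D=d+1+(n+1)d$.

Let $w_0\in C_c^\infty(0,\epsilon)$ be a small nonzero control with $\xi(\epsilon)=0$. By uniqueness of solutions, $\xi$ and all $w_k$ vanish near both ends of $[0,\epsilon]$, so $u$ is smooth. Since $\zeta(\epsilon)=0$, its moment path has $z(0)=\mathcal E(0,0)$. Comparing \eqref{eq:z} with \eqref{eq:c2}, successively in $k$, gives
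\begin{equation}\label{eq:path}
z(t)=\mathcal E(t,q_k(t-k))\ \text{ on }[k,k+\epsilon],\qquad z(t)=\mathcal E(t,0)\ \text{ on }[k+\epsilon,k+1].
\end{equation}
Thus $u$ is admissible, because $x_*$ is an interior point of $X$.

The first column of the matrix defining $\Delta(k)$ is $VE(\Psi_kx_*)$, which is therefore nonzero. So $\dot z\ne0$ on $[k,k+\epsilon]$ when $\epsilon$ and $w_0$ are small. Elsewhere $\dot z$ has isolated zeros. Hence $u$ does not pause. Finally, $u$ agrees with $u_*$ on an interval but not everywhere, so by (P1) it is not genuine.

Let $\mathcal L$ be the derivative at $0$ of the map $w_0\mapsto\xi(\epsilon)$. If $\mathcal L$ is onto, then the required controls exist, by the implicit function theorem on a suitable $(D+1)$-dimensional subspace of $C_c^\infty(0,\epsilon)$.

\paragraph{Step 2: reduction to one example.} Write the linearized system as $\dot\xi=A(s)\xi+b(s)w_0$. Let $M(s)$ be its fundamental matrix, with $M(0)$ the identity, and put $\beta=M^{-1}b$. Then
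\[
\mathcal Lw_0=M(\epsilon)\int_0^\epsilon\beta(s)w_0(s)\,ds,\qquad \beta^{(j)}(0)=\bigl((\partial_s-A)^jb\bigr)(0).
\]
If the vectors $\beta^{(j)}(0)$ span $\R^D$, then $\mathcal L$ is onto for all small $\epsilon$. The converse holds if $A$ and $b$ are analytic.

By Cramer's rule, each entry of $\beta^{(j)}(0)$ is a continuous polynomial function of $f$ divided by a power of $\prod_k\Delta(k)$. This product is itself a continuous polynomial function of $f$. The zero set of a nonzero continuous polynomial is thin: it meets in a finite set every line in a direction where the leading homogeneous part is nonzero. It therefore suffices to find one observable for which all $\Delta(k)\ne0$, the coefficients $A,b$ are analytic, and $\mathcal L$ is onto. This observable need not satisfy (P1).

\paragraph{Step 3: the example.} Take
\[
f=\tau+\sum_{j=1}^{d-1}y_j\tau^j
\]
near the orbit segment $-1\le\tau\le n+2$. Then $u_*(t)=t$, and the columns of $\partial_q\mathcal E(t,0)$ are
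\[
\int_{t-1/2}^{t+1/2}\gamma'(r)\,r^j\,dr,\qquad 0\le j\le d-1 .
\]
Identify a covector $c$ with the polynomial $c\cdot\gamma'$, which has degree at most $d$. Let $\ell$ be the Legendre polynomial of degree $d$ on $[-\half,\half]$. The covectors that annihilate these columns are exactly the multiples of $\ell(\cdot-t)$. Since $\ell(\half)\ne0$, we have $\Delta(t)\ne0$. The coefficients $A,b$ are rational in $s$, and hence analytic.

Let $w_0\in\ker\mathcal L$, and let $w_k$ and $w$ now come from the linearized system. As before, all $w_k$ lie in $C_c^\infty(0,\epsilon)$. The argument for \eqref{eq:path}, applied to the linearized equations, shows that $\int_{t-1/2}^{t+1/2}\gamma'(r)w(r)\,dr$ lies in the range of $\partial_q\mathcal E(t,0)$. Therefore
\[
\int_{-1/2}^{1/2}\ell(r)\,w(t+r)\,dr=0,\qquad 0\le t\le n+1 .
\]
Differentiate $d+1$ times and integrate by parts. For $0\le k\le n$ this gives
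\begin{equation}\label{eq:pade}
B_+(\partial_s)w_{k+1}=B_-(\partial_s)w_k,\qquad
B_\pm(\lambda)=\sum_{j=0}^d(-1)^j\ell^{(j)}(\pm\half)\lambda^{d-j}.
\end{equation}
The polynomials $B_\pm$ have degree $d$ and do not vanish at $0$.

They are also coprime. Indeed, by the orthogonality of $\ell$, the function
\[
B_+(\lambda)e^{\lambda/2}-B_-(\lambda)e^{-\lambda/2}=\lambda^{d+1}\int_{-1/2}^{1/2}\ell(r)e^{\lambda r}\,dr
\]
has a zero of order $2d+1$ at $0$. Dividing by a nonconstant common factor would give a nonzero solution of $(\partial_\lambda^2-\frac14)^d\phi=0$ with a zero of order $2d+1$, which is impossible.

Taking Laplace transforms in \eqref{eq:pade} gives the identity of entire functions
\[
B_+^{\,n+1}\,\hat w_{n+1}=B_-^{\,n+1}\,\hat w_0 .
\]
So $\hat w_0$ is divisible by $B_+^{\,n+1}$. The condition $\zeta(\epsilon)=0$ in the linearization of \eqref{eq:c1} says that $\hat w_0$ is also divisible by $\lambda^{d+1}$. Hence it is divisible by the real polynomial $\lambda^{d+1}B_+^{\,n+1}$, which has degree $D$. This means that $w_0$ is orthogonal to a fixed $D$-dimensional space of real exponential polynomials. Thus $\ker\mathcal L$ has codimension at least $D$, and $\mathcal L$ is onto. \qed

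\section{Examples}\label{sec:examples}

The statements below concern typical observables. We make no claim about the particular coordinate functions used in the experiments of \cite{DGS}.

\subsection{Rotation of the circle}

For $d=1$, three moments suffice and the reconstruction is explicit. Let $(v_1,v_2,v_3)$ be a nonzero tangent vector to the curve $\Stat_3$, at a point where $VE\ne0$. The values $a,b$ at the ends of the window satisfy
\[
a+b=\frac{v_2}{v_1},\qquad ab=\Bigl(\frac{v_2}{v_1}\Bigr)^2-\frac{v_3}{v_1}.
\]
The velocity along the curve is then $\pm(\gamma(b)-\gamma(a))$.

\subsection{Integrable flows on the 2-torus}

An irrational flow on the 2-torus satisfies Assumption~\ref{A} for every window length. The unordered set of window means, variances, skewnesses and kurtoses therefore determines its outputs up to time reversal. By Theorem~\ref{thm:sharp}, omitting the kurtosis admits false signals of arbitrarily large length.

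Models I and II of \cite{DGS} are conjugate to linear flows with frequencies $\kappa(1,\sqrt{30})$ and $\kappa(1,1/\sqrt{30})$, where $\kappa=2^{-1/2}$. The frequency group of Model I is a proper subgroup of that of Model II. By Corollary~\ref{cor}, no continuous observable of Model I reproduces the distribution $\nu_4$ of a typical observable of Model II. In the other direction, Model I is a factor of Model II. This shows why the map $\pi$ in the corollary need not be injective.

\subsection{The Lorenz attractor}

The Lorenz 63 attractor is singular hyperbolic \cite{Tucker}. Its closed orbits are therefore hyperbolic, and there are only countably many. With $\hat X=\R^3$, Assumption~\ref{A} holds for all but countably many window lengths. By Theorem~\ref{thm:law}, the distribution of five window moments under the physical measure identifies the observed process, up to time reversal, among all ergodic stationary processes with continuous paths.

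\section{Conclusion}\label{sec:conclusion}

For a typical scalar observable, the collection of finite-time distributions studied in \cite{DGS} loses only the direction of time. Its first $d+2$ moments suffice, and this is the exact number needed to recognize finite records of the system on a closed manifold of dimension $d\ge2$.

Three questions remain open. First, Theorem~\ref{thm:sharp} concerns signals of finite length. We do not know whether $d+1$ moments suffice for signals defined on all of $\R$, or in Theorem~\ref{thm:law}. Second, it may be possible to replace $d$ by a fractal dimension of $X$. Third, Theorem~\ref{thm:tangent} suggests estimating the vector field from the tangent spaces of a shuffled sample of moments. The accuracy of such a method under noise and discrete sampling is unknown.

\end{document}
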